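# When Bayes Classifiers Transfer under Every Label Shift: Necessity of Conditional Invariance and Its Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized label shift (GLS) correction combines a conditional invariant transformation with a label weight. If the transformation loses no information, then for every target label distribution the reweighted source and the target have equal Bayes errors and a common Bayes classifier. We ask whether these two consequences force such a transformation to exist. They do, without any assumption on alignment, separability or smoothness, but only if they hold for a dense set of label distributions. Our main result is the sharp quantitative form of this converse. With $K\ge3$ classes, suppose that the two conditions hold up to $\delta$ and $\lambda$. The smallest achievable sum of conditional discrepancy and information loss then has worst-case order exactly $(\delta\log(e/\delta))^{1/K}+\lambda^{1/4}$. If only classification accuracy must be preserved, the optimal exponents are $2/(K+3)$ and $1/3$. We also settle the binary case and the case of domain-specific transformations.

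## 1 Introduction

Under *dataset shift*, a model is trained on a source domain $P$ and used on a different target domain $Q$. A common remedy is to learn a representation $Z=g(X)$ in which the domains look alike. Matching the marginal laws of $Z$ is harmful when the label distributions differ [3]. GLS correction [4] therefore matches the laws of $Z$ given $Y$ and reweights the labels.

Luo and Ren [1] study this procedure as a triplet $(g,h,w)$ of transformation, hypothesis and weight. They show that after GLS correction the domains have the same Bayes error and the same Bayes classifier on $Z$. They also argue that GLS correction is necessary for a joint optimal classifier. However, their necessity theorem assumes an inequality which, at the optimal weight, says that the marginals are already aligned.

This leaves a natural question. *If Bayes errors and Bayes classifiers transfer under label reweighting, must there be a conditional invariant transformation that retains the information in $X$?* Our contributions are as follows.

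- The answer is yes if transfer holds for a dense set of label distributions. It is no for every other set.
- We determine the optimal rates when transfer is approximate. They are listed below, where $\delta$ bounds the gap between Bayes errors and $\lambda$ bounds the excess error of the best joint classifier.
- We construct transformations attaining the upper bounds, and domains on which no transformation beats the lower bounds.

| Classes | Transformation | Tasks preserved | Worst-case cost |
|---|---|---|---|
| $K=2$ | shared | either choice below | $\delta^{1/2}+\lambda^{1/3}$ |
| $K\ge3$ | shared | all bounded losses | $(\delta\log\frac e\delta)^{1/K}+\lambda^{1/4}$ |
| $K\ge3$ | shared | classification | $\delta^{2/(K+3)}+\lambda^{1/3}$, up to logarithms |
| $K\ge3$ | one per domain | all bounded losses | $(\delta\log\frac e\delta)^{1/(K-1)}$ |

Sec. 2 reviews earlier work, Sec. 3 states the results, Sec. 4 describes the transformations, and Sec. 5 concludes. All proofs are in the supplementary material at the end.

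## 2 Preliminary

**Notations.** The labels are $[K]$, and input and representation spaces are standard Borel. We write $|s|$ for the $\ell_1$ norm and $\mathcal S$ for the probability simplex in $\mathbb R^K$. The distance $d_{\rm TV}$ takes values in $[0,1]$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $K$.

The class-conditional laws of $X$ are $P_y$ and $Q_y$. Their densities with respect to a common measure $\mu$ form vectors $p(x),q(x)\in\mathbb R_+^K$. Put
$$r=p+q,\qquad \eta_P=p/|p|,\qquad \eta_Q=q/|q|,\qquad \eta=r/|r|,$$
with a fixed value in $\mathcal S$ where a denominator vanishes.

For $\pi\in\mathcal S$, the domains $P^\pi$ and $Q^\pi$ have these class-conditionals and label distribution $\pi$. Thus $P^\pi$ is the optimally reweighted source $P^{w^*}$ for the target $Q^\pi$. A transformation $g$ may be randomized, and $P_yg$ is the law of its output when $X\sim P_y$.

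### 2.1 Dataset Shift Theory

**Necessity results.** Theorem 3 of [1] bounds conditional discrepancy by posterior disagreement. It assumes that the Jensen–Shannon divergence between $P^w_Z$ and $Q_Z$ is at most that between $P^w_Y$ and $Q_Y$. At $w=w^*$ this requires $P_Z^{w^*}=Q_Z$. Tachet des Combes et al. [4, Thm. 3.4] bound conditional discrepancy by the two classification errors and a marginal divergence. Their bound is small only for nearly separable, marginally aligned representations.

**Existence results.** He et al. [5] derive GLS from factorizable joint shift when labels are deterministic. Tasche [6] studies GLS for representations that are sufficient in both domains. Obstructions arise from sharing a transformation between overlapping domains [7], and from unequally informative domains [8].

### 2.2 Comparison of Experiments

A *task* consists of a label distribution, a finite set of predictions and a loss with values in $[0,1]$. The Le Cam distance $\Delta$ is the supremum, over tasks, of the absolute difference between the Bayes risks of the two domains. We use Le Cam's randomization criterion [10], [11] in the form
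$$\inf_g\max_y d_{\rm TV}(P_yg,Q_y)\le\Delta,\tag{1}$$
where $g$ ranges over randomized maps of the input space to itself.

For $K=2$, $\Delta$ equals the largest gap between the Bayes errors [11]. For general $K$, the Bayes accuracy as a function of $\pi$ is the support function of a *max-zonoid*. It is known to determine Blackwell's standard measure [9], and to do so continuously; see [12, Thm. 4.3] and [13, Props. 6–7]. We know of no rate for this inverse problem when $K\ge3$. These results also do not provide a transformation shared by both domains. Our strategy of smoothing and then inverting follows the stability theory of the cosine transform [14].

## 3 Theoretical Results

**Motivation.** A constant map is conditional invariant, so an existence theorem must also control what the map forgets. We first quantify the two conclusions of [1, Prop. 4] in the input space, and then define the cost of invariance.

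**Definition 1 (Bayes gaps).** With $\varepsilon$ denoting classification error, let
$$\delta_\pi=\big|\varepsilon^{\rm Bayes}_{P^\pi}-\varepsilon^{\rm Bayes}_{Q^\pi}\big|,\qquad
\lambda_\pi=\min_f\big[\varepsilon_{P^\pi}(f)+\varepsilon_{Q^\pi}(f)\big]-\varepsilon^{\rm Bayes}_{P^\pi}-\varepsilon^{\rm Bayes}_{Q^\pi}.$$
For $\delta,\lambda\in[0,1]$, let $\mathcal P(\delta,\lambda)$ be the class of pairs of domains with $\delta_\pi\le\delta$ and $\lambda_\pi\le\lambda$ for all $\pi\in\mathcal S$.

The quantity $\lambda_\pi$ is an excess-risk version of the joint error in [2].

**Definition 2 (Cost of conditional invariance).** The conditional discrepancy of $g$ is
$$D(g)=\max_y d_{\rm TV}(P_yg,Q_yg).$$
Its information loss $L(g)$ is the supremum, over both domains and all tasks, of the increase in Bayes risk caused by replacing $X$ with $Z$. Define $L_{01}(g)$ in the same way, using only $K$-class classification under all label distributions. Set
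$$\Gamma=\inf_g\,[D(g)+L(g)],\qquad \Gamma_{01}=\inf_g\,[D(g)+L_{01}(g)]\le\Gamma .$$
Define $\Gamma_{\rm sep}$ like $\Gamma$, but allow each domain its own transformation.

### 3.1 Sufficiency of GLS Correction

The easy direction is a version of [1, Thm. 2 and Prop. 4] that accounts for lost information.

**Proposition 1.** *For every $\pi$, we have $\delta_\pi\le\Gamma_{01}$ and $\lambda_\pi\le2\Gamma_{01}$. For any $g$ and any task, the optimal hypothesis on $Z$ for the reweighted source has target risk within $L(g)+2D(g)$ of the target Bayes risk on $X$.*

### 3.2 Necessity of GLS Correction

**Theorem 1 (Exact necessity).** *Let $\Pi\subseteq\mathcal S$.*

*(a) If $\Pi$ is dense and $\delta_\pi=\lambda_\pi=0$ on $\Pi$, then the deterministic map $g=\eta$ has $D(g)=L(g)=0$.*

*(b) If $\Pi$ is not dense, there are domains with $\delta_\pi=\lambda_\pi=0$ on $\Pi$ but $\Gamma_{01}>0$. They can have a finite input space, identical posteriors $\eta_P=\eta_Q$, and linearly independent class-conditionals.*

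Part (b) shows that the necessity statement in [1, Rem. 2] fails for a single label shift once its discrepancy assumption is removed. Part (a) restores it. The uniqueness step in (a) is known (Sec. 2.2), and the main work lies in the approximate case.

### 3.3 Sharp Rates

Write $\bar\delta=\delta\log(e/\delta)$. Such expressions are read as zero at zero.

**Theorem 2 (All bounded losses).** *For $K\ge3$,*
$$\sup_{\mathcal P(\delta,\lambda)}\Gamma\;\asymp\;\bar\delta^{\,1/K}+\lambda^{1/4}.$$
*For $K=2$, the suprema of $\Gamma$ and $\Gamma_{01}$ both have order $\delta^{1/2}+\lambda^{1/3}$.*

The hypotheses concern only classification, yet one nearly invariant representation serves every bounded loss. The lower bounds use a single task: deciding whether $Y=K$ under uniform labels.

**Theorem 3 (Classification only).** *For $K\ge3$,*
$$c\big(\delta^{2/(K+3)}+\lambda^{1/3}\big)\le\sup_{\mathcal P(\delta,\lambda)}\Gamma_{01}\le C\Big(\bar\delta^{\,2/(K+3)}+\big(\lambda\log^2(e/\lambda)\big)^{1/3}\Big).$$

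**Theorem 4 (Domain-specific transformations).** *For $K\ge3$ and any $\lambda$,*
$$\sup_{\mathcal P(\delta,\lambda)}\Gamma_{\rm sep}\;\asymp\;\sup_{\mathcal P(\delta,\lambda)}\Delta\;\asymp\;\bar\delta^{\,1/(K-1)}.$$

**Implications Compared with Existing Bounds.** The bounds in [1], [4] assess a given, marginally aligned representation. Theorems 2 and 3 produce a representation from Bayes gaps alone, even when the classes overlap heavily. Theorem 4 extends the classical binary result to all $K$ and gives the exact order of the continuity in [12], measured in Le Cam distance. Comparing Theorems 2 and 4 shows that sharing the transformation lowers the exponent from $1/(K-1)$ to $1/K$, even when the posteriors are identical.

## 4 Construction of the Transformation

Let $\mathcal A$ be the family of nonempty compact convex subsets of $[0,1]^K$. For a pair of classes $e$, let $\mathcal A_e$ consist of those lying in the coordinate plane of $e$. Fix a resolution $\tau\in(0,1]$ and a smooth probability density $\chi$ on $\mathbb R$ supported in $[1,2]$.

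For $A\in\mathcal A$ and $t\in\mathbb R^K$, let $\psi^A_t$ be the law on $A$ with density proportional to $\exp(a\cdot t/\tau)$. The density is relative to the uniform law on $A$ within its affine hull.

**Algorithm.** Given $x$, draw $v\sim\chi$. When $K=2$, take $v=1$ instead.

**(a) All bounded losses.** Draw $A$ from a fixed, finitely supported law on $\mathcal A$. Output $(A,a)$ with $a\sim\psi^A_{v\eta(x)}$.

**(b) Classification.** Using the same $v$, perform this step independently for every pair $e$, with $\mathcal A_e$ in place of $\mathcal A$. Output all the results.

Lemma 4 supplies the laws of the sets. Recovering the output law from Bayes errors costs $K$ derivatives, nominally a factor $\tau^{-K}$. Convexity reduces this to $\tau^{1-K}$ in (a), and the pairwise structure reduces it to $\tau^{-(K+1)/2}$ in (b).

**Remark 1.** Randomization is unnecessary for atomless class-conditionals. Rounding $a$ to a grid of mesh $\tau$ cannot increase $D$, and it adds $O(\tau)$ in Lemma 4. The output is then finite, so the Dvoretzky–Wald–Wolfowitz theorem [16] gives a deterministic map with the same $2K$ output laws.

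## 5 Conclusions

Transfer of Bayes errors and Bayes classifiers under all label shifts is equivalent to the existence of a lossless conditional invariant transformation. We have determined the optimal exponents in this equivalence. These are population-level existence results: the construction uses the target class-conditionals, and the constants depend on $K$. The logarithmic gaps in Theorem 3 remain open.

---

# Supplementary Material

## A Auxiliary Results

Let $(P,Q)\in\mathcal P(\delta,\lambda)$. In the upper bounds we take $\delta,\lambda>0$; zero values follow by taking limits.

Put $\phi_A(s)=\max_{a\in A}a\cdot s$ and $V_P(A)=\int\phi_A(p)\,d\mu$. A task with label distribution $\pi$ and loss $\ell$ has Bayes risk $1-V_P(A)$, where $A$ is the convex hull of the vectors $(\pi_y(1-\ell(k,y)))_y$ over predictions $k$. Define $V_{Pg}(A)$ similarly from the laws $P_yg$. It is the largest value of $\sum_y\int a_y(z)\,d(P_yg)$ over measurable rules $a(z)\in A$, so $V_{Pg}\le V_P$.

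Let $m_P,m_Q,m$ be the images of $|p|\mu,|q|\mu,|r|\mu$ under $\eta_P,\eta_Q,\eta$. Set
$$\sigma_1=m_P-m_Q,\qquad \sigma_2=m_P+m_Q-m .$$
Both have total variation norm at most $4K$ and annihilate linear functions. Pointwise optimization of the classifiers gives
$$\delta_\pi=\Big|\int\max_y\pi_ys_y\,d\sigma_1\Big|,\qquad \lambda_\pi=\int\max_y\pi_ys_y\,d\sigma_2.\tag{2}$$

**Lemma 1.** $\displaystyle\int\big(|p|\,|\eta_P-\eta|+|q|\,|\eta_Q-\eta|\big)\,d\mu\le C\sqrt\lambda$.

*Proof.* By homogeneity, the second integral in (2) is at most $\lambda|\pi|$ for all $\pi\in\mathbb R_+^K$. Take independent Fréchet variables with $\Pr(\pi_y\le u)=\exp(-u^{-2})$. They have finite mean, and by max-stability $\max_y\pi_ys_y$ has the law of $\|s\|_2\pi_1$. Averaging gives
$$\int(\|p\|_2+\|q\|_2-\|r\|_2)\,d\mu\le K\lambda .$$
With hats denoting Euclidean unit vectors, the integrand equals
$$\tfrac12\|p\|_2\|\hat p-\hat r\|_2^2+\tfrac12\|q\|_2\|\hat q-\hat r\|_2^2 .$$
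The map $s\mapsto s/|s|$ is Lipschitz on nonnegative unit vectors. Cauchy–Schwarz finishes the proof. ∎

For $I\subseteq[K]$, write $\partial_I=\prod_{i\in I}\partial_i$. Regard $[0,2]^I$ as the face of $[0,2]^K$ on which the other coordinates are zero. Define
$$\langle F,\sigma\rangle=\iint F(vs)\,v^{-1}\chi(v)\,dv\,d\sigma(s).$$

**Lemma 2 (Inversion).** *Let $(\sigma,\epsilon)$ be $(\sigma_1,\delta)$ or $(\sigma_2,\lambda)$. For smooth $F$,*
$$|\langle F,\sigma\rangle|\le C\epsilon\max_{J\subseteq I\subseteq[K],\ k\in I}\ \int_{[0,2]^I}\frac{|\partial_JF(t)|}{t_k+\epsilon}\,dt .$$

*Proof.* The function $H(t)=F(t)|t|\chi(|t|)$ is smooth on $\mathbb R_+^K$ and vanishes unless $1\le|t|\le2$. The fundamental theorem of calculus in each coordinate gives
$$H(s)=\sum_{I\ne\emptyset}\int_{[0,2]^I}\mathbf 1\{t_i\le s_i\ \forall i\in I\}\,\partial_IH(t)\,dt .$$
Replace $s$ by $vs$. Integrate against $v^{-2}dv$ on $(0,\infty)$, and then against $\sigma$. This yields
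$$\langle F,\sigma\rangle=\sum_{I\neq\emptyset}\int_{[0,2]^I}\partial_IH(t)\,G_I(t)\,dt,\qquad G_I(t)=\int\min_{i\in I}\frac{s_i}{t_i}\,d\sigma(s).$$
When $|t|\ge1$ the minimum is at most one. This justifies Fubini's theorem and gives $|G_I|\le4K$.

By inclusion–exclusion, a minimum is an alternating sum of maxima over subsets. Hence (2) also gives $|G_I(t)|\le C\epsilon/\min_{k\in I}t_k$. Together these bounds give $|G_I(t)|\le C\epsilon\sum_{k\in I}(t_k+\epsilon)^{-1}$. Now apply the Leibniz rule to $\partial_IH$. ∎

Fix $A$ and write $\psi_t=\psi^A_t$. The function
$$\Lambda(t)=\tau\log\mathbb E_{\psi_0}\exp(a\cdot t/\tau)$$
has gradient $\mathbb E_{\psi_t}a\in[0,1]^K$ and Hessian $\mathrm{Cov}_{\psi_t}(a)/\tau$. Therefore the variance $\nu_i(t)$ of $a_i$ satisfies
$$\nu_i\le1,\qquad\int_{\mathbb R}\nu_i\,dt_i=\tau\int_{\mathbb R}\partial_i^2\Lambda\,dt_i\le\tau.\tag{3}$$

**Lemma 3.** *(a) $\phi_A(t)-\mathbb E_{\psi_t}[a\cdot t]\le K\tau$.*

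*(b) If $J'\subseteq J$ has at most two elements, then $\partial_J\psi_t$ has total variation norm at most $C\tau^{-|J|}\prod_{i\in J'}\sqrt{\nu_i}$.*

*Proof.* Part (a) is due to Kalai and Vempala [15]. To verify it, let $a^*$ maximize $a\cdot t$ and let $d=\dim A$. The quantity
$$\beta^d\int_A\exp(\beta(a-a^*)\cdot t)\,da=\int_{\beta(A-a^*)}\exp(b\cdot t)\,db$$
is nondecreasing in $\beta$, by convexity. Take its logarithmic derivative at $\beta=1/\tau$.

For (b), put $\xi=a-\mathbb E_{\psi_t}a\in[-1,1]^K$ and $\xi_I=\prod_{i\in I}\xi_i$. The density of $\psi_{t+\tau z}$ relative to $\psi_t$ is $\exp(z\cdot\xi)/\mathbb E\exp(z\cdot\xi)$. Its derivative $\partial_J$ at $z=0$ is a fixed linear combination of terms $\xi_{J_0}\prod_{l\ge1}\mathbb E\xi_{J_l}$, where the $J_l$ partition $J$ and $J_0$ may be empty. Bound $|\xi_i|$ by one for $i\notin J'$, and apply Cauchy–Schwarz to the remaining factors. ∎

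Let $R(g,A)=V_P(A)-V_{Pg}(A)+V_Q(A)-V_{Qg}(A)$. Then $L(g)\le\sup_{A\in\mathcal A}R(g,A)$.

**Lemma 4.** *Let $\mathcal B$ be $\mathcal A$ or some $\mathcal A_e$. There is a finitely supported law on $\mathcal B$ for which step (a) of the algorithm gives $R(g,A)\le C(\tau+\sqrt\lambda)$ for all $A\in\mathcal B$.*

*Proof.* Let $g_A$ be the transformation that always uses the set $A$, and use its output $a$ as the decision. Since $v\ge1$, Lemma 3(a) gives $\phi_A(\eta)-\mathbb E[a\mid x]\cdot\eta\le K\tau$. The map $s\mapsto\phi_A(s)-a\cdot s$ is 1-Lipschitz. Lemma 1 therefore gives $R(g_A,A)\le C(\tau+\sqrt\lambda)$.

The function $R(g,\cdot)$ is linear under Minkowski averages. It is also $4K$-Lipschitz in the $\ell_\infty$ Hausdorff distance. Choose a finite $\tau$-net $A_1,\dots,A_N$ of $\mathcal B$, and consider the matrix $R(g_{A_i},A_j)$.

A mixture of columns corresponds to a set $\bar A\in\mathcal B$. The row whose set is nearest to $\bar A$ has value at most $C(\tau+\sqrt\lambda)$ against it. By the minimax theorem, one mixture of rows achieves this bound against every column. Since $g$ outputs the chosen set, $R(g,A)$ is the corresponding average of the $R(g_{A_i},A)$. The Lipschitz bound extends the estimate to all of $\mathcal B$. ∎

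## B Proofs of Proposition 1 and Theorem 1

**Proposition 1.** Under a common label distribution, the two risks of any hypothesis on $Z$ differ by at most $D(g)$. So do the two Bayes risks on $Z$. Thus the source-optimal hypothesis is within $2D(g)$ of the target optimum on $Z$. Each Bayes risk on $Z$ exceeds its counterpart on $X$ by an amount in $[0,L(g)]$, or in $[0,L_{01}(g)]$ for classification. All three claims follow. ∎

**Theorem 1(a).** By continuity, both gaps vanish on $\mathcal S$. Lemma 1 gives $p=|p|\eta$ and $q=|q|\eta$ almost everywhere. For $g=\eta$, it follows that
$$P_yg(ds)=s_y\,m_P(ds),\qquad Q_yg(ds)=s_y\,m_Q(ds).$$
Hence $V_{Pg}=V_P$ and $V_{Qg}=V_Q$, so $L(g)=0$.

Letting $\delta\to0$ in Lemma 2 gives $\langle F,\sigma_1\rangle=0$ for every smooth $F$. Choose $F(t)=|t|f(t/|t|)$ on $\{t\ge0:1\le|t|\le2\}$, with $f$ a polynomial. Then $\int f\,d\sigma_1=0$. Thus $m_P=m_Q$ and $D(g)=0$. ∎

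**Completion of examples.** Each example below starts with a probability space $(\mathcal X_0,\mu)$ and maps $p,q:\mathcal X_0\to\mathbb R_+^K$ with $\mathbb Ep=\mathbb Eq$. Multiply both by a constant $\kappa$ such that $\kappa\,\mathbb Ep_y<1$ for all $y$. In both domains, put the missing mass of class $y$ on a new point $o_y$. These points make the class-conditionals linearly independent. They contribute nothing to $\delta_\pi$, $\lambda_\pi$ or $P_y-Q_y$.

**Theorem 1(b).** Choose a strictly positive $\pi^0$ outside the closure of $\Pi$. Put $a_y=1/\pi_y^0$ and $b_y=(1+\rho)a_y$, with $\rho>0$. Let $s$ be uniform on $\prod_y\{a_y,b_y\}$, and set
$$\zeta=(-1)^{\#\{y:\,s_y=b_y\}},\qquad p=(2+\zeta)s,\qquad q=(2-\zeta)s.$$
The means agree because $K\ge2$. The posteriors agree, so $\lambda_\pi=0$ for all $\pi$.

Writing $\max_y\pi_ys_y=\int_0^\infty(1-\prod_y\mathbf 1\{\pi_ys_y\le u\})\,du$ gives
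$$\delta_\pi=2^{1-K}\kappa\,\big(\min_y\pi_yb_y-\max_y\pi_ya_y\big)_+ .$$
This is positive at $\pi^0$, and its support shrinks to $\pi^0$ as $\rho\to0$. For small $\rho$ it vanishes on $\Pi$, while $\Gamma_{01}\ge\delta_{\pi^0}>0$. ∎

## C Upper Bounds

The sets in the algorithm are drawn independently of $x$. It therefore suffices to bound $D$ for fixed sets. Let $\psi_t$ denote $\psi_t^A$ in case (a), and $\bigotimes_e\psi_t^{A_e}$ in case (b).

For an event $B$ and a class $y$, put $F(t)=t_y\psi_t(B)$. Replacing $\eta$ by $\eta_P$ on the source and by $\eta_Q$ on the target gives
$$|P_yg(B)-Q_yg(B)|\le|\langle F,\sigma_1\rangle|+T,\tag{4}$$
where
$$T=\mathbb E_v\int\big[|p|\,d_{\rm TV}(\psi_{v\eta},\psi_{v\eta_P})+|q|\,d_{\rm TV}(\psi_{v\eta},\psi_{v\eta_Q})\big]d\mu .$$
Note that $\partial_JF=t_y\partial_J\psi_t(B)+\mathbf 1\{y\in J\}\partial_{J\setminus\{y\}}\psi_t(B)$.

In case (b), let $\Lambda=\sum_e\Lambda_e$, where $\Lambda_e$ belongs to $A_e$. In both cases,
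$$\tau\,d_{\rm KL}(\psi_t\|\psi_{t'})=\Lambda(t')-\Lambda(t)-\nabla\Lambda(t)\cdot(t'-t).$$
The linear terms for the two domains cancel, because $|p|\eta_P+|q|\eta_Q=|r|\eta$. Pinsker's inequality, Cauchy–Schwarz and $v\le2$ give
$$T^2\le C\langle\Lambda,\sigma_2\rangle/\tau.\tag{5}$$

### C.1 Theorem 2 for $K\ge3$

Use algorithm (a). Lemmas 1 and 3(b) give $T\le C\sqrt\lambda/\tau$.

If $J\ne[K]$, then $|\partial_J\psi_t(B)|\le C\tau^{1-K}$. For $J=[K]$ and a given $k$, choose distinct $i,j\ne k$. Lemma 3(b) gives
$$|\partial_{[K]}\psi_t(B)|\le C\tau^{-K}(\nu_i+\nu_j).$$
By (3), its integral over all coordinates except $t_k$ is at most $C\tau^{1-K}$. Also $\int_0^2(t_k+\delta)^{-1}dt_k\le C\log(e/\delta)$. Lemmas 2 and 4 and (4) now give
$$D(g)\le C\big(\bar\delta\,\tau^{1-K}+\sqrt\lambda/\tau\big),\qquad L(g)\le C(\tau+\sqrt\lambda).$$
Take $\tau=\max\{\bar\delta^{1/K},\lambda^{1/4}\}$. ∎

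### C.2 Theorem 2 for $K=2$

Here $v=1$, and (4) and (5) hold with $\langle F,\sigma\rangle=\int F\,d\sigma$. Write $s=(z,1-z)$. For $\pi=(1-b,b)$, we have $\max_y\pi_ys_y=b(1-z)+(z-b)_+$. Taylor's formula and (2) therefore give, for smooth $f$,
$$\Big|\int f\,d\sigma_1\Big|\le\delta\int_0^1|f''|,\qquad \Big|\int f\,d\sigma_2\Big|\le\lambda\int_0^1|f''| .$$
Along this segment, $\Lambda$ is convex with $|\Lambda'|\le1$, so $\int\Lambda''\le2$. Direct differentiation gives $|\partial_z\psi_s(B)|\le2/\tau$ and $|\partial_z^2\psi_s(B)|\le2\Lambda''/\tau$. Thus $\int|F''|\le C/\tau$, and
$$D(g)\le C\big(\delta/\tau+\sqrt{\lambda/\tau}\big).$$
Apply Lemma 4 with $\tau=\max\{\delta^{1/2},\lambda^{1/3}\}$. ∎

### C.3 Theorem 3

Use algorithm (b).

**Information loss.** Fix $\pi$ and a domain, say $P$. For $e=\{i,j\}$, the function $\max(\pi_is_i,\pi_js_j)$ equals $\phi_A$ for a segment $A\in\mathcal A_e$. By Lemma 4, the output for $e$ lets us choose between $i$ and $j$ with expected regret at most $C(\tau+\sqrt\lambda)$. Here regret is the shortfall in the score $\pi_yp_y(x)$, integrated against $\mu$.

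Run a knockout tournament with these choices. Follow the chain of eliminations from the best class to the winner. The winner's regret is at most the sum of the pairwise regrets, so $L_{01}(g)\le C(\tau+\sqrt\lambda)$.

**The first term of (4).** In the Leibniz expansion of $\partial_J\psi_t$, each derivative $\partial_i$ falls on a pair $\{i,n(i)\}$ with $n(i)\ne i$. Each pair receives at most two derivatives. Lemma 3(b) gives
$$|\partial_J\psi_t(B)|\le C\tau^{-|J|}\sum_n\prod_{i\in J}\sqrt{\nu_i},$$
where $\nu_i$ is now the variance of $a_i$ for the pair $\{i,n(i)\}$. It depends only on $t_i$ and $t_{n(i)}$.

Suppose that $J'\subseteq J$ contains no cycle of the map $n$. If it is nonempty, some $i\in J'$ is outside $n(J')$. Among the factors indexed by $J'$, the variable $t_i$ then occurs only in $\nu_i$. Integrating it by (3) and repeating gives
$$\int\prod_{i\in J'}\nu_i\ dt_{J'}\le\tau^{|J'|}$$
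for all values of the other coordinates.

Now fix $I\supseteq J$, $k\in I$ and $t_k$. Discard the factor $\sqrt{\nu_k}\le1$ if it is present. The cycles of $n$ are disjoint and have length at least two, so $J\setminus\{k\}$ splits into two sets containing no cycle. By Cauchy–Schwarz, the product of square roots has integral at most $C\tau^{(|J|-1)/2}$ over the remaining coordinates. Lemma 2 yields
$$|\langle F,\sigma_1\rangle|\le C\bar\delta\,\tau^{-(K+1)/2}.$$

**The second term of (4).** Fix $e=\{i,j\}$. The function $\Lambda_e$ depends only on $t_i,t_j$. It and its first derivatives are bounded on $[0,2]^K$. By Lemma 3(a),
$$|t_i\partial_i^2\Lambda_e+t_j\partial_i\partial_j\Lambda_e|=\tau^{-1}\big|\mathbb E[\xi_i\,(a\cdot t-\phi_{A_e}(t))]\big|\le K .$$
Since also $|\partial_i\partial_j\Lambda_e|\le1/\tau$, we get
$$|\partial_i\partial_j\Lambda_e|\le\frac{t_i\partial_i^2\Lambda_e+K+1}{t_j+\tau}.$$
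In Lemma 2 we may assume $k\ne j$, by exchanging $i$ and $j$. By (3), the numerator divided by $t_k+\lambda$ has integral at most $C\log(e/\lambda)$ over the coordinates other than $t_j$. Integrating over $t_j$ and using (5) gives
$$T^2\le C\lambda\log(e/\lambda)\log(e/\tau)/\tau .$$

Take $\tau=\max\{\bar\delta^{2/(K+3)},(\lambda\log^2(e/\lambda))^{1/3}\}$. If $\tau>1$, the claim follows from $\Gamma_{01}\le1$. Otherwise $\tau\ge\lambda$, and all three estimates are $O(\tau)$. ∎

### C.4 Theorem 4

The argument for Proposition 1 gives $\Delta\le\Gamma_{\rm sep}$. Conversely, use a nearly optimal map from (1) on the source and the identity on the target. Up to an arbitrarily small error, $D\le\Delta$ and $L\le2\Delta$. Hence $\Gamma_{\rm sep}\le3\Delta$, and it remains to bound $|\int\phi_A\,d\sigma_1|$.

Let $\rho_\tau$ be a standard mollifier at scale $\tau$. Put $F_0=\phi_A*\rho_\tau$ and $F=F_0*\rho_\tau$. Then $|F-\phi_A|\le C\tau$. By homogeneity of $\phi_A$,
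$$\Big|\int\phi_A\,d\sigma_1\Big|\le|\langle F,\sigma_1\rangle|+C\tau .$$
Since $\phi_A$ is Lipschitz, $|\partial_JF|\le C\tau^{2-K}$ on the cube for $J\ne[K]$. For distinct $i,j\ne k$, convexity of $F_0$ gives
$$|\partial_{[K]}F|\le(\partial_i^2F_0+\partial_j^2F_0)*|\partial_{[K]\setminus\{i,j\}}\rho_\tau| .$$
Because $\int\partial_i^2F_0\,dt_i\le1$, this has integral at most $C\tau^{2-K}$ over the coordinates other than $t_k$. Lemma 2 gives $\Delta\le C(\tau+\bar\delta\tau^{2-K})$. Take $\tau=\bar\delta^{1/(K-1)}$. ∎

## D Lower Bounds

Throughout, $\tau$ is sufficiently small in terms of $K$. Examples are completed with $\kappa=1/(4K)$, and expectations over inputs refer to $(\mathcal X_0,\mu)$.

### D.1 Common Ingredients

**A criterion.** Consider deciding whether $Y=K$ under uniform labels. Put $\gamma(s)=s_K-\sum_{i<K}s_i$ and $f^*=\mathbf 1\{\gamma(p)<0\}$. Given $g$, let $f(x)$ be the probability that the source-optimal rule on $Z$ answers "no". Then
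$$L(g)\ge\frac\kappa K\,\mathbb E\big[|f-f^*|\,|\gamma(p)|\big],\qquad D(g)\ge\kappa\,\mathbb E[f\,(p_{K-1}-q_{K-1})].$$
If $|p_{K-1}-q_{K-1}|\le C|\gamma(p)|$, replacing $f$ by $f^*$ in the second bound costs at most $CL(g)$. Under that condition,
$$\Gamma\ge c\,\mathbb E[f^*(p_{K-1}-q_{K-1})].\tag{6}$$
For $K=2$ this task is classification, so (6) also bounds $\Gamma_{01}$.

**A family of vectors.** Let $U_1,\dots,U_{K-1}$ be independent with densities $b_i$. They are uniform on $[1,2]$ unless stated otherwise. Write $\Sigma=\sum_iU_i$ and
$$s(u)=(U_1,\dots,U_{K-1},\Sigma+u),\qquad |u|\le\tfrac12,$$
so that $\gamma(s(u))=u$.

By continuity, it suffices to bound the gaps for strictly positive $\pi$. The convex function $G(u)=\mathbb E\max_y\pi_ys_y(u)$ has right derivative $\pi_KW(u)$, where
$$W(u)=\Pr\big(\pi_iU_i\le\pi_K(\Sigma+u)\ \text{for all }i<K\big).$$
For $K\ge3$, the change of variable $z=\Sigma+u$ gives
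$$W(u)=\int_{1/2}^{2K}(b_1^z*\cdots*b_{K-1}^z)(z-u)\,dz,\qquad b_i^z=b_i\mathbf 1_{(-\infty,\,\pi_Kz/\pi_i]}.\tag{7}$$
This remains valid if $U_1$ is supported in $[0,1]$. For $i\ge2$, the function $b_i^z$ is the indicator of an interval of length at most one.

### D.2 The Term in $\delta$ in Theorems 2 and 4

Write $\mathsf df(u)=f(u+\tau)-f(u)$. For $K\ge3$, give $U_1$ the density
$$b_1(x)=N^{-1}\min\{x/\tau,\ 1/x-1\}\quad\text{on }(0,1].$$
Its normalizer satisfies $N\ge c\log(1/\tau)$. Extended by zero, this density is $2/(N\tau)$-Lipschitz, and $b_1(x)\le1/(Nx)$ for $x>0$.

For $z\ge1/2$ we therefore have $0\le b_1-b_1^z\le2/(N\pi_K)$. Hence
$$\|\mathsf db_1^z\|_\infty\le\frac4{N\pi_K},\qquad \|\mathsf db_i^z\|_1\le2\tau\quad(i\ge2).$$
Put one difference on each factor of (7), and integrate once. Whenever all arguments lie in $[-\frac12,\frac12]$, this gives
$$|\mathsf d^KG|\le C\tau^{K-1}/\log(1/\tau).\tag{8}$$
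For $K=2$, keep $U_1$ uniform and use $|\mathsf d^2G|\le2\tau$.

Let $j\sim\mathrm{Bin}(K,\frac12)$ be independent of the $U_i$, and put $u_j=(j-\frac12)\tau$. For $0<\alpha\le1$, set
$$p=(1+\alpha(-1)^j)\,s(u_j),\qquad q=(1-\alpha(-1)^j)\,s(u_j).$$
These are the usual moment-matching weights, and $\mathbb E(-1)^j=\mathbb E[(-1)^jj]=0$ gives $\mathbb Ep=\mathbb Eq$. The vectors $p,q$ are parallel, so
$$\lambda_\pi=0,\qquad \delta_\pi=2^{1-K}\kappa\alpha\,|\mathsf d^KG(u_0)| .$$

*Take $\alpha=1$.* On $\mathcal X_0$, the answer "no" is strictly better only in the source and only when $j=0$. The Bayes risks of the task in D.1 differ by $\kappa2^{-K}\tau/K$. Thus $\Delta\ge c\tau$, while $\delta_\pi\le C\tau^{K-1}/\log(1/\tau)$ for $K\ge3$.

*Take $\alpha=\tau$.* Now $|\gamma(p)|\ge\tau/4$, $f^*=\mathbf 1\{j=0\}$, and $p_{K-1}-q_{K-1}=2\tau(-1)^jU_{K-1}$. By (6), $\Gamma\ge c\tau$. Meanwhile $\delta_\pi\le C\tau^K/\log(1/\tau)$ for $K\ge3$, and $\delta_\pi\le C\tau^2$ for $K=2$.

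In these three cases, choose $\tau$ to be a small constant times $\bar\delta^{1/(K-1)}$, $\bar\delta^{1/K}$ and $\delta^{1/2}$, respectively. Since $\log(1/\tau)\ge c\log(e/\delta)$, the examples lie in $\mathcal P(\delta,0)$. ∎

### D.3 The Term in $\lambda$ in Theorems 2 and 3

Let all $U_i$ be uniform on $[1,2]$, and let $\theta$ be an independent uniform angle. With $\omega(\theta)=1-\frac12\cos(\theta-\tau/2)$, set
$$p=\omega(\theta)\,s(\tau\sin\theta),\qquad q=\omega(\theta+\tau)\,s(\tau\sin(\theta+\tau)).$$
The vectors $p$ and $q$ have the same law, so their means agree and $\delta_\pi=0$. Moreover,
$$|\gamma(p)|\ge\tfrac12\tau|\sin\theta|,\qquad p_{K-1}-q_{K-1}=-U_{K-1}\sin\theta\,\sin(\tau/2).$$
Since $f^*=\mathbf 1\{\sin\theta<0\}$, (6) gives $\Gamma\ge c\tau$.

We bound $\lambda_\pi$ by the target excess error of the source Bayes classifier. Put $u=\tau\sin\theta$ and $u'=\tau\sin(\theta+\tau)$, so $|u-u'|\le\tau^2$. Break ties toward the largest label. The two Bayes classifiers then differ only if $\max_{i<K}\pi_iU_i$ lies between $\pi_K(\Sigma+u)$ and $\pi_K(\Sigma+u')$. On that event the pointwise regret is at most $C\tau^2$.

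For $K\ge3$, the probability of disagreement given $\theta$ is $|W(u)-W(u')|$. Placing the difference on $b_2^z$ in (7) bounds it by $C\tau^2$. Hence $\lambda_\pi\le C\tau^4$.

For $K=2$, condition on $U_1$. Disagreement means that exactly one of $\theta,\theta+\tau$ lies in a fixed arc, which has probability at most $\tau$. Hence $\lambda_\pi\le C\tau^3$.

Take $\tau=c\lambda^{1/4}$ or $c\lambda^{1/3}$, respectively. For Theorem 3, use the binary example and place each additional class on its own point, common to both domains. This preserves the bounds on the gaps and cannot decrease $\Gamma_{01}$. ∎

### D.4 The Term in $\delta$ in Theorem 3

Choose a large $n>0$ with $\exp(\mathrm in)=1$, and put $\tau=n^{-2}$. Let $j$ be a fair bit and let $U_2,\dots,U_K$ be uniform on $[0,1]$, all independent. Define
$$s=(\tau j,2^{U_2},\dots,2^{U_K}),\qquad \theta=\sum_{i=2}^{K-1}(U_i-U_K),\qquad \zeta=(-1)^j\cos n\theta .$$
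Set $p=(1+\tau\zeta)s$ and $q=(1-\tau\zeta)s$. Then $\mathbb Ep=\mathbb Eq$, $\lambda_\pi=0$ and $\mathbb E\zeta^2=\frac12$.

Put $M=\max_{i\ge2}\pi_is_i$. Averaging over $j$ gives
$$\delta_\pi=\kappa\tau\Big|\int_0^{\pi_1\tau}\mathbb E\big[\mathbf 1\{M\le z\}\cos n\theta\big]\,dz\Big| .$$
The expectation is the real part of a product of $K-1$ integrals over intervals. Each integrand is a complex exponential of frequency at least $n$ in absolute value. Therefore
$$\delta_\pi\le\kappa\tau^2(2/n)^{K-1}\le C\tau^{(K+3)/2}.$$

Fix $g$ and write $L=L_{01}(g)$. We show that $Z$ nearly determines $\zeta$ when $L$ is much smaller than $\tau$.

First use the label distribution proportional to $(1,\tau/4,0,\dots,0)$. On $\mathcal X_0$, the Bayes classifier predicts class 1 exactly when $j=1$, and each wrong decision costs at least $c\tau$. The source-optimal hypothesis on $Z$ thus yields an estimate $\hat j(Z)$ with $\Pr(\hat j\ne j)\le CL/\tau$.

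Next fix $2\le i<K$ and put $d_i=U_i-U_K$. Let $\hat d_i(Z)$ be the base-two log-likelihood ratio of $P_ig$ to $P_Kg$, clipped to $[-1,1]$. For $b\in[-1,1]$, give classes $i$ and $K$ probabilities in the ratio $1:2^b$, and give the other classes probability zero.

If $b$ lies strictly between $d_i$ and $\hat d_i$, the optimal decisions on $X$ and $Z$ differ, at a cost of at least $c|d_i-b|$. Integrating over $b$ gives $\mathbb E(\hat d_i-d_i)^2\le CL$.

Consequently, $\hat\zeta=(-1)^{\hat j}\cos(n\sum_i\hat d_i)$ satisfies
$$\mathbb E|\hat\zeta-\zeta|\le C\big(L/\tau+\sqrt{L/\tau}\big).$$
Use $\hat\zeta\in[-1,1]$ as a test function for class 2. Since $1\le s_2\le2$,
$$D(g)\ge\kappa\tau\,\mathbb E[s_2\zeta\hat\zeta]\ge\kappa\tau\big(\tfrac12-2\,\mathbb E|\hat\zeta-\zeta|\big).$$
Hence either $L\ge c\tau$ or $D(g)\ge c\tau$, and so $\Gamma_{01}\ge c\tau$.

Consecutive admissible values of $\tau$ differ by a factor of at most four. We can therefore choose $\tau\asymp\delta^{2/(K+3)}$ with the example in $\mathcal P(\delta,0)$. ∎

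Finally, $\mathcal P(\delta,\lambda)$ contains both $\mathcal P(\delta,0)$ and $\mathcal P(0,\lambda)$. The larger of the two lower bounds is at least half their sum, which completes the proofs of Theorems 2–4.
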